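# The Cost of Checking a User in Online Clustering of Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of dueling bandits (Wang et al., 2025) pools the pairwise preferences of similar users to reduce their total regret. Pooling harms a misplaced user, so the learner must keep checking each user against the pool. With random arms and numerical ratings, this check is almost free. We determine its cost under preference feedback.

Let the arms be uniform on the sphere in $\mathbb R^d$, and let the preference vectors have constant norm. Suppose an algorithm keeps every user's regret below $B$ in every population. Then a user served $n$ times pays $\Omega(d^{3/2}n/B^2)$, even when all users are identical. We give a wrapper that adds this individual guarantee to a given algorithm at matching cost.

Consequently, if nobody may fare much worse than by learning alone, the best speed-up from collaboration among $u$ users in $m$ clusters is of order $\min\{(u/m)^{2/3},d\}$ at long horizons. The bounds match up to constants when $d\gtrsim\log^2T$, and up to logarithms otherwise. Our lower bound also shows that no algorithm that is not given the cluster gap can attain both the clustering time and the regret stated by Wang et al.

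## 1. Introduction

A contextual bandit that serves many users can learn faster by grouping them and sharing data within each group (Gentile et al., 2014). Wang et al. (2025) carried this idea over to preference feedback. Their algorithm COLDB selects duels from a pooled estimate and removes a user from the pool when that user's own estimate drifts away. They state a regret bound with leading term $d\sqrt{mT}$, against $d\sqrt{uT}$ for independent learners.

This design assumes that ordinary play supplies the data for checking each user. The assumption is sound for ratings, because the rating of a random best arm is informative. A duel is different. It has zero regret only if the best arm is compared with itself, and that comparison reveals nothing. Other users cannot help, since their answers do not show whether this user belongs with them.

We prove a lower bound on the regret needed to tell a member of a cluster from a nearby outsider (Sec. 4.1). It applies to every algorithm, including one that is told the cluster's preference vector. Two effects determine the bound. Detecting a deviation in an unknown direction takes a number of duels proportional to $\sqrt d$. Cheap duels are scarce, so regret grows quadratically in their number.

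We then give a wrapper, AUDIT, that attains the bound (Secs. 3 and 4.2). Together these results determine the trade-off between total regret and the regret of the worst-off user. In particular, collaboration that harms nobody by more than a constant factor stops improving once clusters contain about $d^{3/2}$ users.

## 2. Problem Setting

We use the linear model of Wang et al. (2025).

**Clustering Structure.** A *population* assigns a vector $\theta_i\in\mathbb R^d$, $d\ge3$, to each of $u\ge2$ users. Users with equal vectors form a cluster. The population has *gap* $\gamma$ if distinct vectors are at distance at least $\gamma$.

**Preference Feedback.** In round $t\le T$, a user $i_t$ arrives with a list of $K\ge2$ arms. The learner picks two arms $x_{t,1},x_{t,2}$, which may coincide. It observes a bit $y_t$ with mean $\mu(\theta_{i_t}^\top(x_{t,1}-x_{t,2}))$, where $\mu(a)=1/(1+e^{-a})$. With $x_t^*$ the best arm in the list, the individual and total regrets are
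$$R_i=\mathbb E\sum_{t:\,i_t=i}\theta_i^\top(2x_t^*-x_{t,1}-x_{t,2}),\qquad R=\sum_iR_i .$$

**Assumption 2.1 (Users and arms).** Users are uniform on $[u]$, and arms are uniform on the unit sphere. All draws are independent, and $n=T/u\ge8$.

**Assumption 2.2 (Scale).** For a known $r\in(0,1]$, every user has $r/2\le\|\theta_i\|\le r$.

**Remark 1.** These instances satisfy the assumptions of Wang et al. with $\lambda_x=1/d$. All logits lie in $[-2,2]$, where $0.1\le\mu'\le0.25$. Our lower bounds therefore use neither degenerate items nor a flat link function.

**Definition 2.3.** An algorithm is *$B$-safe* if $R_i\le B$ for every user of every population, whatever its gap and number of clusters.

**Notation.** The positive constants $c,C$ depend only on $K$ and may change between occurrences. Put
$$s=r/\sqrt d,\qquad X=\sqrt d\,x,\qquad \vartheta_i=\theta_i/r,\qquad v_i=\theta_i/\|\theta_i\|,$$
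so that $\theta_i^\top x=s\langle\vartheta_i,X\rangle$. Also put
$$\ell=\lceil10\log T\rceil,\qquad D=d+\ell^2,\qquad S=(d^2n/s)^{1/3},\qquad \bar S=(D^2n/s)^{1/3}.$$
For $n\ge d/s^2$, the minimax regret of a user who learns alone lies between $cS$ and $C\bar S$ (Lemmas B.1 and C.3). We use $S$ as the benchmark for $B$.

Let $\mathcal G_t$ contain the learner's internal randomness, the first $t-1$ rounds, and $i_t$. Let $b$ be the expected maximum of $\langle v,X\rangle$ over $K$ arms, which is the same for all unit vectors $v$. Define
$$z_t=\frac1{2b}\,\mathbb E[X_{t,1}+X_{t,2}\mid\mathcal G_t],\qquad \Delta_t(v)=1-\langle z_t,v\rangle .$$
The vector $z_t$ averages the learner's current rule over fresh arms, so it is a known function of the history. We call $\Delta_t(v_{i_t})$ the *loss* of round $t$. The *conditional regret* of that round, given $\mathcal G_t$, is $2bs\|\vartheta_{i_t}\|$ times the loss. Finally, $\Pi_w$ denotes the projection onto $w^\perp$.

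## 3. Algorithms

The algorithms in this section show that our lower bounds are tight. They use a large constant $C_1$, a small constant $c_0$, and two ways of collecting samples.

**Random Duel.** Compare the first two arms of the list, and record $Y=\frac2s(y_t-\frac12)(X_{t,1}-X_{t,2})$.

**Probe$(w,p)$.** Here $w$ is a unit vector and $p\in(0,1]$. Let $X',X''$ be the arms with the two largest scores $\langle w,X\rangle$, and call these scores $\xi'\ge\xi''$. If both lie in $[-1,1]$ and $\xi'-\xi''\le p$, compare $X'$ with $X''$ and record
$$Y=\frac{4(y_t-1/2)}{sV}\,\Pi_w(X'-X''),\qquad V=\frac{2d-\xi'^2-\xi''^2}{d-1}.$$
Otherwise play $(X',X')$ and record nothing.

### 3.1 Learning One Cluster (LEARN)

LEARN serves a stream of rounds whose users share one vector. It starts with $\lceil C_1D/s^2\rceil$ random duels and lets $w_1$ be their normalized sample mean.

In phase $j\ge1$, put $\epsilon_j=0.1\cdot0.9^{j-1}$. LEARN runs Probe$(w_j,\epsilon_j)$ for $\lceil C_1D/(s^2\epsilon_j^3)\rceil$ rounds. With $\bar Y$ the mean of the recorded samples (zero if there are none), it sets $w_{j+1}=(w_j+\bar Y)/\|w_j+\bar Y\|$.

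### 3.2 Auditing a Base Algorithm (AUDIT)

The inputs are an arbitrary algorithm $\mathcal A$ and a level $B$. Set
$$H=c_0B/s,\qquad p=\frac{C_1\sqrt D}{s^2H},\qquad n_j=2^{j+4}\lceil H\rceil,\qquad k^*=\lceil\log_4\ell\rceil .$$

**Initialization.** Play $u\lceil C_1\ell/s^2\rceil$ random duels, and let $\bar Y_i^0$ be the sample mean of user $i$. Then run epochs $j=0,1,\dots$. Each epoch consists of a *trust block* followed by an *audit block*, both of $un_j$ rounds.

**Trust Block.** These rounds are handed to $\mathcal A$, which sees no other rounds. If $j\ge1$, compute for each user $i$ the sum of $\Delta_t(w_{i,j-1})$ over all of that user's trust rounds so far, including earlier epochs. Raise an alarm as soon as one of these sums exceeds $130H$. At the end of the block, let $w_{i,j}$ be a unit vector minimizing the sum of $\Delta_t(w)$ over the rounds of user $i$ in this block.

**Audit Block.** Raise an alarm if $\langle\bar Y_i^0,w_{i,j}\rangle<0$ for some $i$. Otherwise, each user $i$ goes through stages $k=0,\dots,k^*$:

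- Run Probe$(w_{i,j},4^kp)$ on the user's next $\lfloor2^{-k-2}n_j\rfloor$ visits.
- Split the samples into two equal halves, discarding one if necessary. Let $Q$ be the inner product of the two sample means, or zero if the halves are empty.
- If $n_jQ\le25H$, the user *passes*. For the rest of the block, that user is shown the best arm under $w_{i,j}$ twice.

Raise an alarm if some user fails every stage.

**After an Alarm.** Abandon $\mathcal A$ and run a separate copy of LEARN for each user.

## 4. Theoretical Analysis

### 4.1 Lower Bounds

Our main result says that an algorithm cannot both serve a user cheaply and notice that the user differs from what it expects.

**Theorem 4.1.** *Fix an algorithm, a population, a user $i$ with $\|\theta_i\|\le3r/4$, and $\epsilon\in(0,1/2]$. Let $P_0$ be the law of the interaction. Let $P_\zeta$ be its law when only $\theta_i$ is changed, to $\theta_i+r\epsilon\zeta$. Let $\bar P$ be the average of $P_\zeta$ over a uniform unit vector $\zeta\perp\theta_i$. If, under $P_0$,*
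$$R_i\le\frac{c\,d}{s^3\epsilon^4n},$$
*then $\mathrm{TV}(P_0,\bar P)\le1/10$.*

**Theorem 4.2.** *Let $B\le csn$. For every $B$-safe algorithm, every population, and every user with $\|\theta_i\|\le3r/4$,*
$$R_i\ \ge\ \frac{c\,dn}{sB^2}.$$

The proofs are in Appendix B. For $B=\Lambda S$, Theorem 4.2 reads $R_i\ge cS/(\Lambda^2d)$. It holds population by population, and the size of the user's cluster does not enter it.

The theorem also applies to algorithms designed for all vectors of norm at most one. Suppose such an algorithm guarantees each user regret $B=\Lambda\sqrt{dn}$, and $n\ge C\Lambda^2d^2$. Choosing $r$ so that $s$ is a large constant times $B/n$ gives
$$R\ge c\Lambda^{-3}\sqrt{uT/d}$$
on a population with a single cluster. Thus square-root guarantees for individuals bring back the factor $\sqrt u$ that clustering is meant to remove.

The next consequence does not involve safety.

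**Corollary 4.3.** *Let $\gamma\le r/2$. Suppose that, on every population with at most two clusters and gap $\gamma$, an algorithm outputs the correct partition after $T$ rounds with probability at least $2/3$. Then on every single-cluster population with norm at most $3r/4$,*
$$R\ge\frac{c\,r\,d^{5/2}u^2}{\gamma^4T}.$$

To compare with Wang et al., fix $d,u,K,r$. Their Lemma B.2, with failure probability $O(1/T)$, states that COLDB recovers the partition within $O(\gamma^{-2}\log T)$ rounds. COLDB is not given $\gamma$, so we may take $\gamma^2$ of order $(\log T)/T$. The corollary then forces $R=\Omega(T/\log^2T)$ on a single cluster, whereas their Theorem 4.1 states $\tilde O(\sqrt T)$.

The two statements therefore cannot both hold, for COLDB or for any other algorithm that is not given the gap. The difficulty lies in the linear growth of each user's design matrix, which their proof imports from the rating model. By Lemma A.1 below, such growth forces linear regret in a dueling problem with these arms.

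### 4.2 Matching Upper Bounds

**Theorem 4.4.** *Let $n\ge D/s^2$ and $B\ge C\bar S$. For every algorithm $\mathcal A$, AUDIT is $B$-safe. Moreover, on every population,*
$$R_i\le C\Big(R_i^{\mathcal A}+\frac{Dn}{sB^2}+\frac\ell s+\pi B\Big).$$
*Here $R_i^{\mathcal A}$ is the regret of user $i$ under $\mathcal A$ alone, and $\pi$ is the probability that some user's cumulative conditional regret under $\mathcal A$ exceeds $cB$.*

*Suppose each round also reveals a rating in $[-1,1]$ with mean $\theta_{i_t}^\top x_{t,1}$, whose law depends only on the user and the arm. Then a variant of AUDIT satisfies the same claims without the term $Dn/(sB^2)$.*

The proof is in Appendix C. The second part shows that the cost in Theorem 4.2 is caused by preference feedback.

For the full trade-off, let $R^*(B)$ be the minimax total regret of $B$-safe algorithms over populations with at most $m$ clusters and gap $\gamma$. The algorithms may be tuned to $m$ and $\gamma$, but must remain safe on all other populations.

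**Theorem 4.5.** *Let $m\le u$ and $g=\gamma/r\le1$. Suppose the sphere of radius $3r/4$ contains $m$ points at pairwise distances at least $2\gamma$. If $n\ge D/(s^2g^6)$ and $C\bar S\le B\le csn$, then*
$$c\left[\Big(\frac{m^2d^2T}{s}\Big)^{1/3}+\frac{dT}{sB^2}\right]\le R^*(B)\le C\left[\Big(\frac{m^2D^2T}{s}\Big)^{1/3}+\frac{DT}{sB^2}+\frac{uD}{sg^2}\right].$$

The proof is in Appendix D. The first term is the cost of learning the cluster vectors, and the second is the cost of checking the users. The last term pays for an initial partition and is polylogarithmic in $T$.

In particular, let $d\ge\ell^2$, let $B=\Lambda S$ with $\Lambda\ge C$, and let $n\ge\Lambda^6d^4/(s^2g^6)$. The last term is then dominated by the second. The optimal speed-up over independent learning is
$$\frac{uS}{R^*(\Lambda S)}=\Theta\Big(\min\big\{(u/m)^{2/3},\ \Lambda^2d\big\}\Big),$$
with no hidden logarithms.

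## 5. Related Work

### 5.1 Clustering of Bandits and Dueling Bandits

Gentile et al. (2014) introduced graph-based clustering of bandits, and Ghosh et al. (2021) study the regret of individual users. Both use numerical rewards, for which diverse contexts supply free exploration (see also Bastani et al., 2021). Li et al. (2025) partition the users after an explicit exploration phase, and our base algorithm in Appendix D follows them.

Single-user lower bounds for contextual dueling bandits are given by Saha (2021) and Bengs et al. (2022). Puech et al. (2026) study personalization from preferences across users. Blanchard and Goyal (2025) study how groups share the cost of exploration, and Ahmed and Ghasemi (2026) study a fair compromise among dueling users. We know of no earlier bound on the cost of verifying cluster membership from preferences under an individual guarantee.

### 5.2 Regret Trade-offs and Adaptive Testing

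Lattimore (2015) characterized the price of favoring one arm in a finite bandit. The work closest to ours is that of Cutkosky et al. (2022). For one user with numerical rewards on the unit ball, they show that the regret against a hint and the worst-case regret have optimal product $\tilde\Theta(dT)$. A correct hint saves a factor $d$ there too. AUDIT borrows their plan of estimating the component orthogonal to a hint and switching algorithms when it is large.

Our trade-off has a different shape and needs a different lower bound. With random arms, any single alternative $\zeta$ can be refuted with $O(1/(s\epsilon)^2)$ duels. Treating the alternatives one at a time therefore loses the whole factor $d$ in Theorem 4.2.

The $\sqrt d$ cost of testing against a mixture is classical for passive regression (Ingster et al., 2010). To handle adaptive duels, we follow Acharya et al. (2022) and control the divergence of the mixture through mutual information. We combine this with a bound on the information obtainable for a given regret, which is a weighted form of the margin argument of Rigollet and Zeevi (2010). The shrinking bands of LEARN come from margin-based active learning (Balcan et al., 2007).

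## 6. Conclusion

Under preference feedback, users can share the cost of learning a cluster's vector, but each user must pay for being checked against it. We determined that price and the resulting cap on the gain from collaboration.

Our matching upper bounds assume spherical arms, constant $K$, and norms known within a factor of two. They also treat the integral $z_t$ as available exactly. The trade-off for arbitrary item distributions and for neural rewards remains open.

## A. Auxiliary Results

We use two standard facts about the sphere. First, a uniform unit vector $\omega\in\mathbb R^k$ satisfies $\mathbb Ee^{\langle h,\omega\rangle}\le e^{\|h\|^2/(2k)}$. Second, a score $\xi=\langle w,X\rangle$ has density proportional to $(1-\xi^2/d)^{(d-3)/2}$. For $d\ge3$, this density is bounded above by an absolute constant, and bounded below by one on $[-1,1]$. In particular, $c\le b\le C$.

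Regret is nonnegative, so $\Delta_t(v)\ge0$ for all unit $v$. Hence $\|z_t\|\le1$ and $\Delta_t\le2$. The identity $\Delta_t(v)=\frac12\|z_t-v\|^2+\frac12(1-\|z_t\|^2)$ gives, for unit $v,w$,
$$\Delta_t(v)\le2\Delta_t(w)+\|v-w\|^2,\qquad \|v-w\|^2\le4\Delta_t(v)+4\Delta_t(w).\tag{1}$$
Write $L_i(v)=\sum_{t:i_t=i}\Delta_t(v)$. Then
$$bs\,\mathbb EL_i(v_i)\le R_i\le2bs\,\mathbb EL_i(v_i).\tag{2}$$
If $q=\mu(a)$ with $|a|\le2$, the Bernoulli divergence satisfies
$$\mathrm{kl}(q',q)\le\frac{(q'-q)^2}{q(1-q)}\le10(q'-q)^2.\tag{3}$$

The first lemma bounds the information in a duel by its loss. Let $W_t=X_{t,1}-X_{t,2}$.

**Lemma A.1.** *For every history, all unit vectors $w,h$, and $a\in\{2,4\}$,*
$$\mathbb E\big[\langle h,W_t\rangle^a\mid\mathcal G_t\big]\le C\sqrt{\Delta_t(w)}.$$

*Proof.* The scores of two arms differ by at most the sum of their shortfalls from the top score. Hence $\mathbb E[|\langle w,W_t\rangle|\mid\mathcal G_t]\le2b\Delta_t(w)$. For every $\eta>0$,
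$$\langle h,W_t\rangle^a\le\frac{|\langle w,W_t\rangle|}\eta+\sum_W\langle h,W\rangle^a\,\mathbf 1\{|\langle w,W\rangle|<\eta\langle h,W\rangle^a\},$$
where $W$ ranges over the $\binom K2$ differences of arms in the list.

Project one such $W$ onto a plane containing $w$ and $h$. In polar coordinates $(\varrho,\varphi)$, the angle $\varphi$ from $w$ is uniform and independent of $\varrho$. The summand is at most $\varrho^a\mathbf 1\{|\cos\varphi|<\eta\varrho^{a-1}\}$. Since $\Pr(|\cos\varphi|<x)\le x$, its expectation is at most $\eta\,\mathbb E\varrho^{2a-1}\le C\eta$.

The quantity in the lemma is thus at most $2b\Delta_t(w)/\eta+C\eta$. Optimize over $\eta$. ∎

**Lemma A.2.** *Let $\zeta$ be uniform on the unit sphere of a $(d-1)$-dimensional space. For every observation $O$,*
$$\mathbb E\big\|\mathbb E[\zeta\mid O]\big\|^2\le3I(\zeta;O)/d.$$

*Proof.* Let $\nu$ be the posterior, with mean $\bar\zeta$. The Donsker–Varadhan inequality gives
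$$\langle h,\bar\zeta\rangle\le\mathrm{KL}(\nu\,\|\,\text{prior})+\frac{\|h\|^2}{2(d-1)}.$$
Take $h=(d-1)\bar\zeta$, average over $O$, and use $2/(d-1)\le3/d$. ∎

## B. Proofs of the Lower Bounds

If $1/2\le\|\vartheta\|\le3/4$, $\zeta\perp\vartheta$ and $\epsilon\le1/2$, then $1/2\le\|\vartheta+\epsilon\zeta\|\le1$. All the alternatives below therefore satisfy Assumption 2.2. The direction $v_\zeta$ of $\vartheta+\epsilon\zeta$ has component $\epsilon'\zeta$ orthogonal to $\vartheta$, where $\epsilon'\ge\epsilon$ does not depend on $\zeta$.

### B.1 Proof of Theorem 4.1

**Stopping.** Let $\sigma_t=\mathbf 1\{i_t=i\}\sqrt{\Delta_t(v_i)}$, where $v_i$ is the unperturbed direction. Let $M=\beta\sqrt d/(s^2\epsilon^2)$ for a small constant $\beta$. Let $\tau$ be the first $t$ with $\sigma_1+\dots+\sigma_t>M$, or $T+1$ if there is none.

With $\mathcal G_{T+1}$ the whole interaction, $\tau$ is a stopping time for $(\mathcal G_t)$, and $\sum_{t<\tau}\sigma_t\le M$ on every path. Let $O$ be the interaction stopped just before the arms of round $\tau$ are drawn. A superscript $O$ denotes its law.

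**The learner knows little about $\zeta$.** The laws $P_\zeta$ and $P_0$ differ only in the feedback of user $i$. The chain rule, (3) and Lemma A.1 give
$$\mathrm{KL}(P_\zeta^O\|P_0^O)\le s^2\epsilon^2\,\mathbb E_\zeta\sum_{t<\tau,\ i_t=i}\langle\zeta,W_t\rangle^2\le Cs^2\epsilon^2M=C\beta\sqrt d .$$
The average of this divergence over $\zeta$ bounds $I(\zeta;O)$ from above.

Now work under the joint law of $\zeta$ and the interaction. Let $\nu_t$ be the posterior given $\mathcal G_t$, with mean $\bar\zeta_t$. These means form a martingale, and $\bar\zeta_\tau=\mathbb E[\zeta\mid O]$. Doob's inequality and Lemma A.2 yield
$$\mathbb E\max_{t\le\tau}\|\bar\zeta_t\|^2\le4\,\mathbb E\|\bar\zeta_\tau\|^2\le C\beta/\sqrt d.\tag{4}$$

**The mixture is close to $P_0$.** Consider a round with $i_t=i$. Fresh arms are independent of $\zeta$ and the past, so observing them leaves the posterior unchanged. Given the past and the arms, $y_t$ therefore has mean
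$$q_t=\mu(s\langle\vartheta_i,W_t\rangle)\ \text{ under }P_0,\qquad \bar q_t=\int\mu(s\langle\vartheta_i+\epsilon\zeta,W_t\rangle)\,d\nu_t(\zeta)\ \text{ under }\bar P .$$
Taylor's theorem and Jensen's inequality give
$$(\bar q_t-q_t)^2\le Cs^2\epsilon^2\langle\bar\zeta_t,W_t\rangle^2+Cs^4\epsilon^4\int\langle\zeta,W_t\rangle^4\,d\nu_t(\zeta).$$
Apply the chain rule and (3), and integrate over the arms with Lemma A.1:
$$\mathrm{KL}(\bar P^O\|P_0^O)\le Cs^2\epsilon^2\,\mathbb E\sum_{t<\tau}\sigma_t\big(\|\bar\zeta_t\|^2+s^2\epsilon^2\big)\le C\beta\sqrt d\Big(\frac{C\beta}{\sqrt d}+\frac1d\Big).$$
The last step uses $\sum_{t<\tau}\sigma_t\le M$, (4), and $s^2\le1/d$. For small $\beta$, Pinsker's inequality gives $\mathrm{TV}(\bar P^O,P_0^O)\le1/20$.

**Removing the stopping.** By Markov's inequality, Cauchy–Schwarz and (2),
$$P_0(\tau\le T)\le\frac{\mathbb E_0\sum_t\sigma_t}M\le\frac{\sqrt{nR_i/(bs)}}M .$$
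This is at most $1/20$ if $R_i\le b\beta^2d/(400s^3\epsilon^4n)$. For any event $A$, the event $A\cap\{\tau>T\}$ is determined by $O$. Hence
$$P_0(A)-\bar P(A)\le P_0(\tau\le T)+\mathrm{TV}(\bar P^O,P_0^O)\le1/10.\qquad∎$$

### B.2 Proof of Theorem 4.2

Put $\epsilon^2=200B/(bsn)$, which is at most $1/4$ by hypothesis. Suppose that $R_i$ satisfies the condition of Theorem 4.1. Let $N_i$ be the number of visits of user $i$, and let
$$A=\{N_i\ge n/2,\ \ L_i(v_i)\le10B/(bs)\}.$$
Chebyshev's inequality gives $\Pr(N_i<n/2)\le4/n\le1/2$. By safety, (2) and Markov's inequality, the second condition fails under $P_0$ with probability at most $1/10$. So $P_0(A)\ge0.4$, and Theorem 4.1 gives $\bar P(A)\ge0.3$.

Since $\|v_\zeta-v_i\|\ge\epsilon$, (1) shows that on $A$, for every $\zeta$,
$$L_i(v_\zeta)\ge N_i\epsilon^2/4-L_i(v_i)\ge15B/(bs).$$
By (2), the regret of user $i$ under $P_\zeta$, averaged over $\zeta$, is at least $4.5B$. This contradicts safety. Therefore $R_i>cd/(s^3\epsilon^4n)$, and substituting $\epsilon$ gives the claim. ∎

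### B.3 Proof of Corollary 4.3

Fix a user $i$ of the single-cluster population and take $\epsilon=\gamma/r$. Every alternative in Theorem 4.1 has two clusters and gap $\gamma$. The algorithm thus outputs one cluster with probability at least $2/3$ under $P_0$, and at most $1/3$ under $\bar P$. Hence
$$R_i>\frac{cd}{s^3\epsilon^4n}=\frac{c\,r\,d^{5/2}}{\gamma^4n}.$$
Sum over the users. ∎

### B.4 The Cost of Learning One Vector

**Lemma B.1.** *Let $\mathcal C$ be a set of users with $N=|\mathcal C|n\ge d/s^2$. Give them the common rescaled vector $\vartheta+\epsilon\zeta$, where $\|\vartheta\|=3/4$, $\zeta\perp\vartheta$ is a uniform unit vector, and $\epsilon=\beta(d/(s^2N))^{1/3}$ for a small constant $\beta\le1/2$. For every algorithm and any fixed vectors of the other users,*
$$\mathbb E_\zeta\sum_{i\in\mathcal C}R_i\ge c(d^2N/s)^{1/3}.$$

*Proof.* Let $\bar L$ be the total loss of $\mathcal C$, averaged over $\zeta$ and the interaction. Let $I$ be the mutual information between $\zeta$ and the interaction. Compare with the population in which $\epsilon=0$, and apply Lemma A.1 with $w=v_\zeta$ and $h=\zeta$. The chain rule and Cauchy–Schwarz give $I\le Cs^2\epsilon^2\sqrt{N\bar L}$.

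On the other hand, $\Delta_t(v_\zeta)\ge\frac12\|\Pi_\vartheta z_t-\epsilon'\zeta\|^2$. The user $i_t$ is independent of $\zeta$ and of earlier rounds. Given $i_t$, Lemma A.2 shows that every estimate of $\zeta$ from those rounds has mean squared error at least $1-3I/d$. Thus $\bar L\ge\frac12N\epsilon^2(1-3I/d)$.

If $\bar L\le N\epsilon^2/4$, the two bounds give $d/6\le I\le C\beta^3d$, which is false for small $\beta$. So $\bar L>N\epsilon^2/4$, and (2) completes the proof. ∎

## C. Proof of Theorem 4.4

Call an event *negligible* if it has probability $O(T^{-5})$. A union of $O(T^3)$ events of probability $O(e^{-\ell})$ is negligible. Total loss is at most $2T$, so negligible events contribute $O(T^{-4})$ to expected losses.

### C.1 Samples and LEARN

**Lemma C.1.** *Consider a user with rescaled vector $\vartheta$ and direction $v$.*

1. *A random-duel sample has mean $\psi(\vartheta)=\alpha v$ with $\alpha\in[0.2,1]$. Also $\|\psi(\vartheta)-\psi(\vartheta')\|\ge0.4\|\vartheta-\vartheta'\|$.*
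2. *Probe$(w,p)$ has loss at most $Cp^2+\|v-w\|^2$, and records a sample with probability at least $cp$. A recorded sample has mean $\alpha\Pi_wv$ for some $\alpha\in[0.2,1]$.*
3. *Centered samples of both kinds are $(C/s)$-sub-Gaussian in every direction.*

*Proof.* (1) The difference $W$ of two independent arms has covariance $2I$. On the unit ball, the Jacobian $2\mathbb E[\mu'(s\langle\vartheta,W\rangle)WW^\top]$ of $\psi$ therefore lies between $0.4I$ and $I$. Moreover $\psi(0)=0$, and $\psi(\vartheta)$ is parallel to $\vartheta$ by symmetry. Now use $1/2\le\|\vartheta\|\le1$.

(2) The density bounds of Appendix A show that a sample is recorded with probability between $cp$ and $Cp$. For the lower bound, place two scores in $[0,1]$ within $p$ of each other, and the rest in $[-1,0]$. Hence $\Delta_t(w)\le Cp^2$, and (1) gives the loss bound.

Given the scores, $U=\Pi_w(X'-X'')$ is orthogonally invariant in $w^\perp$ and has covariance $V\Pi_w$, with $V\in[2,3]$. Put $a=s\langle\vartheta,w\rangle(\xi'-\xi'')$. Pairing $U$ with $-U$ gives
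$$\mathbb E[Y\mid\text{scores}]=\frac2{sV}\,\mathbb E\Big[\big(\mu(a+s\langle\vartheta,U\rangle)-\mu(a-s\langle\vartheta,U\rangle)\big)U\Big].$$
By symmetry this is a multiple of $\Pi_w\vartheta$. Both logits lie in $[-2,2]$, so the mean value theorem puts the multiple in $[0.4,1]$.

(3) We have $|\langle h,Y\rangle|\le|\langle h,W\rangle|/s$ for a random duel, and $|\langle h,Y\rangle|\le|\langle h,U\rangle|/s$ for a probe. Both $W$ and $U$ are $C$-sub-Gaussian. ∎

**Lemma C.2.** *Let $\bar Y,\bar Y'$ be independent means of $N$ samples each, with expectation $\nu$. For $x\ge1$ and a fixed unit vector $h$, each of the bounds*
$$|\langle h,\bar Y-\nu\rangle|\le\frac Cs\sqrt{\frac xN},\qquad\|\bar Y-\nu\|\le\frac Cs\sqrt{\frac{d+x}N}$$
*holds with probability at least $1-e^{-x}$. With probability at least $1-4e^{-x}$,*
$$\big|\langle\bar Y,\bar Y'\rangle-\|\nu\|^2\big|\le\tfrac12\|\nu\|^2+\frac{C(\sqrt{dx}+x)}{s^2N}.$$

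*Proof.* The first bound is the sub-Gaussian tail bound. The second follows by a union bound over a $1/2$-net of the sphere with at most $5^d$ points.

For the third, let $e=\bar Y-\nu$ and $e'=\bar Y'-\nu$. The deviation equals $\langle\nu,e\rangle+\langle\nu,e'\rangle+\langle e,e'\rangle$. Apply the first bound to each term, conditioning on $e'$ in the last, and apply the second bound to $\|e'\|$. The result is at most
$$\frac{C\|\nu\|}s\sqrt{\frac xN}+\frac{C\sqrt{x(d+x)}}{s^2N}.$$
The AM–GM inequality completes the proof. ∎

**Lemma C.3.** *Outside a negligible event, every set of $N$ rounds served by LEARN has total loss at most $C(D^2N/s^4)^{1/3}$.*

*Proof.* By Lemma C.2, the initial mean is within $0.01$ of $\alpha v$, so $\|w_1-v\|\le0.1$.

Suppose $\|w_j-v\|\le\epsilon_j$. By a Chernoff bound, a complete phase $j$ records at least $cC_1D/(s^2\epsilon_j^2)$ samples. Their mean $\bar Y$ is then within $0.05\epsilon_j$ of $\alpha\Pi_{w_j}v$. Each of these statements fails with probability at most $e^{-\ell}$. It follows that
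$$\|w_j+\bar Y-v\|\le(1-\langle w_j,v\rangle)+(1-\alpha)\|\Pi_{w_j}v\|+0.05\epsilon_j\le\tfrac12\epsilon_j^2+0.85\epsilon_j\le\epsilon_{j+1}.$$
Since $\bar Y\perp w_j$, normalizing $w_j+\bar Y$ is projection onto the unit ball. It cannot increase the distance to $v$, which completes the induction.

Each round of phase $j$ thus has loss at most $C\epsilon_j^2$. For $\epsilon\le1$, the initial duels and the phases with $\epsilon_j\ge\epsilon$ have total loss at most $CD/(s^2\epsilon)$. Every other round has loss at most $C\epsilon^2$. If $N\ge D/s^2$, take $\epsilon=(D/(s^2N))^{1/3}$. Otherwise the trivial bound $2N$ suffices. ∎

### C.2 The Audit

By taking the constant in $B\ge C\bar S$ large, we may assume
$$H\ge C_2(D^2n/s^4)^{1/3}\ge C_2D/s^2\tag{5}$$
for a large constant $C_2$. No constant in the loss bounds below depends on $c_0$. Since $4^{k^*}\le4\ell\le4\sqrt D$, (5) ensures that $4^kp\le1$ in all stages.

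Generate a complete $T$-round run of $\mathcal A$ in advance, independently of all other rounds. The trust blocks reveal an initial segment of this run. In particular, the vectors $w_{i,j}$ are independent of the initialization.

By Chernoff bounds and Lemma C.2, the following hold outside a negligible event:

- **(a)** Each user has at most $2n_j$ visits in each block of epoch $j$, and at least $n_j/2$ if the block is complete.
- **(b)** Each completed stage $k$ of epoch $j$ has at least $c2^kpn_j$ samples in each half. Here we use $pn_j\ge C_1\ell$.
- **(c)** $|\langle\bar Y_i^0-\psi(\vartheta_i),w_{i,j}\rangle|\le0.05$ for all $i,j$.

We intersect all events below with (a)–(c).

Let $L_{i,j}$ be the loss of user $i$ in trust block $j$, and put $e_{i,j}=n_j\|w_{i,j}-v_i\|^2$. Sum the second inequality of (1) over the user's rounds in that block. By (a) and the minimality of $w_{i,j}$,
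$$e_{i,j}\le16L_{i,j}.\tag{6}$$

Let $\nu$ be the expectation of a sample in stage $k$. Apply Lemma C.2 with $x=4^ky$, where $y\ge1$. By (b), the definition of $p$, and $2^k\le2\sqrt D$, for large $C_1$ we have
$$\big|n_jQ-n_j\|\nu\|^2\big|\le\tfrac12n_j\|\nu\|^2+yH\tag{7}$$
except with conditional probability $4e^{-4^ky}$. This has two consequences.

**Accurate directions pass early.** Suppose $e_{i,j}\le16H$. Since $n_j\ge16H$, we have $\langle w_{i,j},v_i\rangle\ge1/2$, so by (c) the sign check raises no alarm for this user. Also $n_j\|\nu\|^2\le16H$. By (7) with $y=1$, the user fails stage $k$ with probability at most $4e^{-4^k}$.

**Inaccurate directions rarely pass.** If the sign check raises no alarm, (c) gives $\langle w_{i,j},v_i\rangle\ge-1/4$. Then $\|\Pi_{w_{i,j}}v_i\|^2\ge\frac38\|w_{i,j}-v_i\|^2$, and so $n_j\|\nu\|^2\ge e_{i,j}/100$. Suppose $e_{i,j}>200(25+y)H$. By (7), the user passes some stage with probability at most $\sum_k4e^{-4^ky}\le5e^{-y}$.

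### C.3 Safety

Fix a user $i$. The expected loss of the initialization is at most $C\ell/s^2\le CH$. By Lemma C.3, Jensen's inequality and (5), the expected loss after an alarm is also at most $CH$.

**Trust blocks.** If no trust block after block $0$ is entered, the trust loss is at most $4n_0\le CH$. Otherwise, let $J+1$ be the last trust block entered. By (a), the user has at most $8n_J$ trust rounds in total. The alarm rule keeps the sum of $\Delta_t(w_{i,J})$ over these rounds at most $130H+2$ once the block has been running for a round without an alarm.

If the alarm fires at the first check of block $J+1$, that block contributes loss at most $2$. In that case we apply the argument to the preceding block instead, lowering $J$ by one. By (1), the total trust loss is in every case at most $CH+8e_{i,J}$, with the convention $e_{i,-1}=0$.

By (a), the user has passed every audit up to and including epoch $J$. So if $e_{i,J}>200(25+y)H$, the user passed the *first* audit at which $e_{i,j}$ exceeded this level. That epoch is identified before its audit begins, so the event has probability at most $5e^{-y}$. Integrating over $y$ gives $\mathbb Ee_{i,J}\le CH$. The expected trust loss is therefore at most $CH$.

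**Audit blocks.** By (a), (6) and Lemma C.1, the loss in audit block $j$ is at most
$$32L_{i,j}+Cp^2n_j\sum_{k\text{ run}}8^k.\tag{8}$$
The first terms sum to at most 32 times the trust loss. An audit block begins only after its trust block is complete, so the relevant $n_j$ sum to at most $n$. Also $\sum_{k\le k^*}8^k\le C\ell^{3/2}\le CD$. By (5), the second terms sum to at most
$$CDp^2n=\frac{CC_1^2D^2n}{s^4H^2}\le CH .$$

Altogether, (2) gives $R_i\le C_3sH$ for a constant $C_3$. Choosing $c_0=1/C_3$ proves $B$-safety.

### C.4 Overhead

Let $F$ be the event that every user has loss at most $H$ in the complete run of $\mathcal A$. A loss above $H$ means conditional regret above $bc_0B$, so $\Pr(F^c)\le\pi$.

On $F$, (6) gives $e_{i,j}\le16H$ for all $i,j$. By (1), every sum monitored in a trust block is then at most $2H+8\cdot16H=130H$. No sign check raises an alarm, and failing stage $k^*$ has probability at most $4e^{-\ell}$. An alarm on $F$ is therefore negligible. The expected loss after alarms is at most $C\pi H+O(T^{-4})$.

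In an epoch with $e_{i,j}\le16H$, stage $k\ge1$ is run with probability at most $4e^{-4^{k-1}}$. The second term of (8) then has expectation at most $Cp^2n_j$. Other epochs occur only on $F^c$, where these terms sum to at most $CH$.

Let $L_i^{\mathcal A}$ be the user's loss in the complete run of $\mathcal A$. We have shown that
$$\mathbb EL_i(v_i)\le33\,\mathbb EL_i^{\mathcal A}+Cp^2n+C\ell/s^2+C\pi H .$$
Since $sp^2n\le CDn/(sB^2)$, (2) gives the stated bound.

**Ratings.** Replace each probe in an audit block by the pair $(X',X')$. When $|\xi'|\le1$, record the rating multiplied by
$$\frac{d-1}{s(d-\xi'^2)}\,\Pi_wX'.$$
A sample is recorded with probability at least $c$. It has mean $\|\vartheta\|\Pi_wv$ and is $(C/s)$-sub-Gaussian after centering, so (b) and (7) still hold. Now $\Delta_t(w)=0$ in these rounds, and the second term of (8) disappears. ∎

## D. Proof of Theorem 4.5

**Lower bound.** Theorem 4.2, applied to a single cluster of norm $3r/4$, gives $R^*(B)\ge cdT/(sB^2)$.

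For the other term, divide the users into $m$ groups of size at least $u/(2m)$. Center the groups at the $m$ given points, and perturb them independently as in Lemma B.1. The hypothesis on $n$ makes each $\epsilon$ at most $\beta g^2\le g/2$, so every resulting population has gap $\gamma$. Apply Lemma B.1 to each group, conditionally on the other perturbations. The average total regret is at least $cm(d^2T/(ms))^{1/3}$. The larger of the two lower bounds is at least half their sum.

**Upper bound.** Let $\mathcal A$ begin with $u\lceil C_1D/(s^2g^2)\rceil$ random duels. It then joins two users if their sample means are within $0.2g$, and runs one copy of LEARN on each connected component.

By a Chernoff bound and Lemma C.2, outside a negligible event every sample mean is within $0.05g$ of $\psi(\vartheta_i)$. By Lemma C.1, the components are then the true clusters. Lemma C.3 and concavity bound the total loss by
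$$\frac{CuD}{s^2g^2}+C\Big(\frac{m^2D^2T}{s^4}\Big)^{1/3}.$$

Outside a further negligible event, each user has at most $2n$ visits, of which at most $CD/(s^2g^2)$ fall in the initial phase. Lemma C.3 applies to any set of rounds, so each user's loss is at most
$$\frac{CD}{s^2g^2}+C\Big(\frac{D^2n}{s^4}\Big)^{1/3}\le\frac{C\bar S}s,$$
where we used $n\ge D/(s^2g^6)$. When $B$ is a sufficiently large multiple of $\bar S$, it follows that $\pi=O(T^{-5})$.

Apply Theorem 4.4 to $\mathcal A$ and sum over the users. The terms $u\ell/s$ and $u\pi B$ are absorbed by $uD/(sg^2)$. ∎
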